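# The number of derivatives of the log-likelihood in a model given by a Lévy driven SDE

Claude

*Autonomous unpublished manuscript*

*We study the transition density of the scalar equation $dX_t=a_\theta(X_t)dt+dZ_t$ as a function of $\theta$. The drift is smooth, with bounded $x$-derivatives and linear growth, and the small jumps of $Z$ satisfy the conditions of Ivanenko and Kulik. We show that the large jumps can limit the smoothness of the likelihood, and we find the limit.*

*A moment of order $m$ gives $\lfloor 2m\rfloor$ derivatives, and two more for linearly dissipative drifts. Examples show that neither number can be increased. Thus one moment is enough for the second derivative, and no smaller moment is, even in the Ornstein–Uhlenbeck model. With $2+\kappa$ moments, $\kappa<1/2$, the fifth derivative may fail to exist. For symmetric noise whose Lévy density equals $c|u|^{-1-\alpha}$ for large $|u|$, in particular for symmetric stable noise, derivatives of order less than $2\alpha+2$ exist and those of order greater than $2\alpha+2$ may not.*

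*Key words: likelihood function, Lévy driven SDE, heavy tails, Ornstein–Uhlenbeck process.*

## Introduction

Let $Z$ be a real Lévy process with no Gaussian part. On its Lévy measure $\mu$ we impose throughout the following condition, which concerns small jumps only.

**H.** (i) For some $u_0\in(0,1]$, $\mu$ has a positive $C^1$ density $\sigma$ on $\{0<|u|\le u_0\}$, and $|\sigma'(u)|\le C_0\sigma(u)/|u|$ there.

(ii) $\mu(|u|\ge\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.

Let $p_t^\theta(x,y)$ be the transition density of the solution to
$$dX_t=a_\theta(X_t)\,dt+dZ_t,\tag{1}$$
where $\theta$ belongs to an open interval $\Theta$.

Ivanenko and Kulik [2] obtained the derivative $\partial_\theta p_t^\theta$, and Ivanenko [1] the derivative $\partial^2_\theta p_t^\theta$, together with Malliavin-type representations. Both are used in [3] to prove local asymptotic normality. Besides **H**, the papers [1, 2] assume a bound on $\sigma''$ and
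$$\int_{|u|\ge1}|u|^{2+\kappa}\mu(du)<\infty\quad\text{for some }\kappa>0.\tag{2}$$
Related sensitivity formulas are given in [4, 5], and smoothness in the space variables is studied, for instance, in [6, 7]. We know of no earlier result on the exact order of smoothness in $\theta$ that a tail condition provides.

The purpose of this paper is to find how far the theorem of [1] can be improved, both in the moment condition and in the number of derivatives. A path that reaches height $R$ contributes a factor of order $R$ to each $\theta$-derivative. This suggests that $k$ derivatives need $k$ moments. But a path from $x$ to $y$ must also come back, so it needs two large jumps, and the relevant quantity is the *square* of the tail of $\mu$.

## 1. Main results

Write $\langle x\rangle=1+|x|$. Constants $C$ may change from line to line, and all bounds are required only locally uniformly in $\theta$. For an integer $k\ge1$ we use these conditions.

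**A$_k$.** The derivatives $\partial_x^i\partial_\theta^ja$ with $i+j\le k+1$, $j\le k$, are continuous. They are bounded if $i\ge1$, and are $O(\langle x\rangle)$ if $i=0$. We write **A$_\infty$** if this holds for all $k$.

**T$_k$.** $\displaystyle\int_1^\infty r^{k-1}\mu(|u|\ge r)^2\,dr<\infty$. By convention, **T$_0$** always holds.

**R.** $\partial_\theta a=h_1a+h_0$, where $h_0,h_1$ are smooth functions of $(\theta,x)$, bounded together with all their derivatives.

The drift assumptions of [1] imply **A$_2$**. A moment of order $k/2$ implies **T$_k$**. Under **A$_\infty$**, condition **R** holds if $|a_\theta(x)|\ge c|x|$ for large $|x|$ and some $c>0$: take $h_1=\partial_\theta a/a$ near infinity. This covers the dissipative drifts of [3] when they satisfy **A$_\infty$**, and the drift $\theta x$ for $\theta\ne0$.

We say that $p$ *has $k$ derivatives* if $\partial_\theta^jp_t^\theta(x,y)$, $j\le k$, exist and are continuous on $(0,\infty)\times\mathbb R^2\times\Theta$.

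**Theorem 1.** *Under **A$_1$** the density $p$ exists, is continuous and is strictly positive. Under **A$_k$** and **T$_k$** it has $k$ derivatives.*

By positivity, $p$ and $\log p$ have the same order of differentiability.

**Theorem 2.** *Let $k\ge2$. Under **A$_\infty$**, **R** and **T$_{k-2}$**, the density $p$ has $k$ derivatives.*

The next theorem shows that both integral tests are exact. Fix a Lévy process $Z^0$ that satisfies **H** and has jumps bounded by $1$. Let $F:[1,\infty)\to[0,\infty)$ be non-increasing, with $F(\infty)=0$. Denote by $\mathcal M_F$ the set of measures $\Pi$ on $\{|u|>1\}$ such that $\Pi(|u|\ge r)\le F(r)$ for $r\ge1$. It is complete in the total variation metric. For $\Pi\in\mathcal M_F$, let $Z$ be the sum of $Z^0$ and an independent compound Poisson process with Lévy measure $\Pi$.

**Theorem 3.** *Let $j\ge1$ be an integer and $\int_1^\infty r^{j-1}F(r)^2dr=\infty$. For every $\Pi$ in a dense $G_\delta$ subset of $\mathcal M_F$, the following holds for all $t>0$ and $x,y\in\mathbb R$.*

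*(a) If $a_\theta(x)=\theta\sqrt{1+x^2}$, then $\theta\mapsto p_t^\theta(x,y)$ is not $j$ times differentiable at $\theta=0$. For even $j$ the same is true for $a_\theta(x)=\theta x$.*

*(b) If $a_\theta(x)=\theta x$, then $\theta\mapsto p_t^\theta(x,y)$ is not $j+2$ times differentiable at any $\theta$ with $\theta t\in\mathbb Q\setminus\{0\}$.*

**Remark 1.** Take $F(r)=r^{-j/2}$ with $j=\lfloor2m\rfloor+1$. Then every $\Pi\in\mathcal M_F$ has a finite moment of order $m$. Hence such a moment guarantees exactly the following numbers of derivatives.

| Large jumps | under **A$_\infty$** | under **A$_\infty$** and **R** |
|---|---|---|
| no assumption | 0 | 2 |
| first moment | 2 | 4 |
| condition (2) with $\kappa<1/2$ | 4 | 6 |
| moment of order $m$ | $\lfloor2m\rfloor$ | $\lfloor2m\rfloor+2$ |

In the differentiability statement of [1], condition (2) can be replaced by $\mathsf E|Z_1|<\infty$. It cannot be replaced by $\mu(|u|\ge r)=O(1/r)$, even for $a_\theta(x)=\theta x$.

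Smoothness can also be lost when the Lévy measure has perfectly regular tails.

**Theorem 4.** *Let $\mu$ have the density $c|u|^{-1-\alpha}$ for large $|u|$, where $c,\alpha>0$.*

*(a) Under **A$_\infty$**, $p$ has $k$ derivatives for every $k<2\alpha+2$.*

*(b) Let $Z$ be symmetric and $k>2\alpha+2$. Fix $t>0$, $x_0\in\mathbb R$ and a non-zero $f\in C_c^\infty(\mathbb R)$, $f\ge0$. There is a smooth $b$, tending to zero at infinity with all its derivatives, such that for $a_\theta(x)=\theta x+b(x)$ the function $\theta\mapsto\mathsf E^\theta_{x_0}f(X_t)$ is not $k$ times differentiable at $0$. In particular, $p$ does not have $k$ derivatives.*

**Remark 2.** For symmetric $\alpha$-stable noise with $\alpha<1/2$, the second derivative is therefore the last one that **A$_\infty$** guarantees. We leave open the case $k=2\alpha+2$. Our results concern pointwise derivatives, and we make no claim about their integrability in $y$.

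## 2. Proof of Theorem 1

Unless stated otherwise, $(t,x,y,\theta)$ ranges over a compact set, $t_0<t\le t_1$ with $t_0>0$, and $|\partial_xa|\le L$.

Let $\Pi\le\mu$ be any finite measure such that $\mu-\Pi$ has bounded support and is at least $\mu/2$ on $[-u_0,u_0]$. Put $\lambda=\Pi(\mathbb R)$. Write $Z=W+J$, where $J$ is compound Poisson with Lévy measure $\Pi$ and $W$ is independent of $J$. The jumps of $W$ are bounded, so $W^*=2+\sup_{s\le t_1}|W_s|$ has all moments.

We obtain the density from a single jump. Smoothing by finitely many jumps is a known device; see [7, 8, 9]. Fix a probability density $\rho\in C_c^\infty((1/2,1))$.

**Lemma 1.** *One can realize $W$ as $V+\varepsilon\eta\mathbf 1_{[\tau,\infty)}$, where $\eta$ has density $\rho$ and is independent of $(V,\tau,\varepsilon)$. The time $\tau\in(0,t_0)$ has no atoms, $0<|\varepsilon|\le1$, and $1/|\varepsilon|$ has all moments.*

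*Proof.* Let $(\varepsilon_n)=(u_0,-u_0,u_0/2,-u_0/2,\dots)$ and $I_n=\varepsilon_n\cdot(1/2,1]$. By **H**(i), $\sigma$ varies on $I_n$ by a factor of at most $2^{C_0}$. Hence, for some $c_1>0$,
$$\mu-\Pi\ge c_1\sum_n\mu(I_n)\,\mathrm{Law}(\varepsilon_n\eta).$$
So $W$ is a sum of independent processes: a Lévy process, and compensated compound Poisson processes with intensities $c_1\mu(I_n)$ and jumps distributed as $\varepsilon_n\eta$.

Take the least $n$ whose process jumps in $(0,t_0)$. Put $\varepsilon=\varepsilon_n$, and let $\tau$ and $\varepsilon\eta$ be the time and size of the first jump of this process. The choice depends on jump times only, which gives the independence. Finally,
$$\mathsf P(|\varepsilon|\le2^{-i}u_0)=\exp\{-c_1t_0\,\mu(2^{-i}u_0<|u|\le u_0)\},$$
and by **H**(ii) this decays faster than every power of $2^{-i}$. ∎

Let $S_r$ be the semigroup of (1) with $W$ in place of $Z$, and let $U_zf=f(\cdot+z)$. For $z\in\mathbb R^n$ put
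$$m(z)=\sum_i|z_i|-\max_i|z_i|,$$
with $m=0$ if $n=0$. For $r_i\ge0$ with $r_0+\dots+r_n=t$, consider the operator
$$S_{r_0}U_{z_1}S_{r_1}\cdots U_{z_n}S_{r_n}.\tag{3}$$

**Lemma 2.** *1. Under **A$_k$**, the operator (3) has a kernel $q_{r,z}(x,y)$. For $j\le k$ the derivative $\partial_\theta^jq_{r,z}$ is continuous in all variables, and*
$$|\partial_\theta^jq_{r,z}(x,y)|\le C(1+m(z))^j,\tag{4}$$
*with $C$ independent of $n,r,z$. The right side can be replaced by $C$ if all $z_i$ have the same sign, or if $\max|z_i|\ge B_0m(z)$, where $B_0=2e^{2Lt_1}$.*

*2. Assume **A$_\infty$**. Insert anywhere in (3) a fixed finite collection of factors, each being $\partial=d/dx$ or multiplication by a function of $(\theta,x)$ bounded with all its derivatives. Then the kernel and each of its derivatives in $(x,y)$ satisfy (4) for all $j$.*

*Proof.* The operator (3) corresponds to the equation driven by $W$ with additional jumps $z_i$ at the times $s_i=r_0+\dots+r_{i-1}$. Condition on $(V,\tau,\varepsilon)$ and consider the equation driven by $V$ and these additional jumps. Let $\xi_s$, $s\le\tau$, be its solution with initial value $x$. Let $\zeta_s$, $\tau\le s\le t$, be its solution with terminal value $y$.

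The flow is increasing, so $X_t\le y$ if and only if $\xi_\tau+\varepsilon\eta\le\zeta_\tau$. Therefore
$$q_{r,z}(x,y)=\mathsf E\left[\frac1{|\varepsilon|}\,\rho\Big(\frac{\zeta_\tau-\xi_\tau}{\varepsilon}\Big)\exp\Big\{-\int_\tau^t\partial_xa_\theta(\zeta_s)\,ds\Big\}\right].\tag{5}$$

Put $M=W^*+\sum|z_i|$. Gronwall's lemma gives $|\xi_s|,|\zeta_s|\le CM$. Applied successively to the variational equations, it gives $|\partial_\theta^j\xi_s|,|\partial_\theta^j\zeta_s|\le CM^j$ for $1\le j\le k$. So the $j$-th $\theta$-derivative of the integrand in (5) is bounded by
$$C|\varepsilon|^{-j-1}M^j\,\mathbf 1\{|\zeta_\tau-\xi_\tau|\le1\}.$$

On this event, $\xi$ and $\zeta$ form a path from $x$ to $y$ with one extra jump of size at most $1$. Write $a_\theta(v)=a_\theta(0)+\beta(v)v$ with $|\beta|\le L$, and solve the resulting linear equation along this path. We get
$$y=\sum_ie_iz_i+O(W^*),\qquad e^{-Lt}\le e_i\le e^{Lt}.\tag{6}$$
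Hence $\max|z_i|\le e^{2Lt}m(z)+CW^*$, and so $M\le C(W^*+m(z))$. In the two special cases, (6) gives $M\le CW^*$.

By Lemma 1 we may differentiate under the expectation, and the bounds follow. Continuity follows by dominated convergence, since almost surely $\tau\ne s_i$ and $V$ is continuous at $t$.

For statement 2, a multiplication adds to (5) a factor evaluated at a point of $\xi$ or $\zeta$. A factor $\partial=\partial_vU_v|_{v=0}$ amounts to differentiation in the size of one more additional jump. By the variational equations, every derivative of $\xi$ or $\zeta$ in $(\theta,x,y,z)$ that has positive total order, and order $j$ in $\theta$, is $O(M^j)$. The same argument then applies. ∎

For $n=0$, the remainder in (6) is uniform in $y\in\mathbb R$. So in that case (5) decays faster than every power of $|y|$, locally uniformly in $(t,x,\theta)$.

*Proof of Theorem 1.* Let $K_z=\int q_{r,z}\,dr$, the integral being over the simplex $r_0+\dots+r_n=t$ of volume $t^n/n!$. For $n=0$ we write $K_\varnothing$; this is the kernel of $S_t$. Conditioning on $J$ gives
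$$p_t^\theta(x,y)=e^{-\lambda t}\sum_{n\ge0}\int K_z(x,y)\,\Pi^{\otimes n}(dz).\tag{7}$$
By (4) with $j=0$, this function is continuous. Put
$$\mathcal I_k(\Pi)=\iint\min(|u|,|v|)^k\,\Pi(du)\Pi(dv)=k\int_0^\infty r^{k-1}\Pi(|u|\ge r)^2dr.$$
Since $m(z)$ is at most $n$ times the second largest $|z_i|$,
$$\int m(z)^k\,\Pi^{\otimes n}(dz)\le n^{k+2}\lambda^{n-2}\,\mathcal I_k(\Pi),\qquad n\ge2.\tag{8}$$
Under **T$_k$** we have $\mathcal I_k(\Pi)<\infty$. By (4) and (8), the series (7) can then be differentiated $k$ times, and the derivatives are continuous.

For positivity, choose $\Pi$ with a positive density on $\{0<|u|\le u_0\}$. Each partial derivative of $\zeta_\tau-\xi_\tau$ in $z$ is at most $-e^{-Lt}$, and its value at $z=0$ does not depend on $n$ or $r$. So for some $n$, with positive probability and for all $r$, its values on $[-u_0,u_0]^n$ cover $[-1,1]$. The integrand in (5) is then positive on an open subset of this cube. Hence the $n$-th term of (7) is positive. ∎

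## 3. Proof of Theorem 2

By (7) and (8), it is enough to prove the following.

**Lemma 3.** *Under **A$_\infty$** and **R**, for $k\ge2$ and $z\in\mathbb R^n$,*
$$|\partial_\theta^kK_z(x,y)|\le\frac{C^{n+1}}{n!}(1+m(z))^{k-2}.\tag{9}$$

*Proof.* We turn two $\theta$-derivatives into time derivatives. We then move these to the two ends of the path, where the drift is bounded.

For the solution driven by $W$ and started at any $x\in\mathbb R$, Gronwall's lemma gives
$$\frac{\langle x\rangle}{CW^*}\le\langle X_r\rangle\le CW^*\langle x\rangle,\qquad|\partial_x^i\partial_\theta^jX_r|\le C(W^*\langle x\rangle)^j,\quad i+j\ge1.\tag{10}$$
Hence $S_r$ acts on the Schwartz space. By Itô's formula, $\partial_rS_r=\mathcal AS_r=S_r\mathcal A$ there, and $S_r$ is smooth in $(r,\theta)$. Here $\mathcal A=a\partial+\Lambda$, and $\Lambda$ is the generator of $W$. By Taylor's formula,
$$\Lambda=c_W\partial+\int U_v\,\partial^2\,\varpi(dv),\tag{11}$$
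where $c_W$ is a constant and $\varpi$ is a finite measure with bounded support. Condition **R** and Duhamel's formula give
$$\partial_\theta S_r=\int_0^rS_s(h_1\mathcal A+D)S_{r-s}\,ds,\qquad D=h_0\partial-h_1\Lambda.\tag{12}$$

Define a *chain of length* $l\ge1$ by
$$[G_0,\dots,G_l]=\int_{r_1+\dots+r_l=t}G_0S_{r_1}G_1\cdots S_{r_l}G_l\,dr.$$
Thus $K_z$ is the kernel of $[1,U_{z_1},\dots,U_{z_n},1]$. Let $l\ge2$ and $1\le i\le l$. Taking $r_i$ as the dependent variable, we get
$$\partial_t[G_0,\dots,G_l]=[\dots,G_{i-1}\mathcal A,G_i,\dots]+[\dots,G_{i-1}G_i,\dots].\tag{13}$$
By (12) and (13), differentiating the factor $S_{r_i}$ of any chain in $\theta$ produces
$$\partial_t[\dots,G_{i-1},h_1,G_i,\dots]-[\dots,G_{i-1},h_1G_i,\dots]+[\dots,G_{i-1},D,G_i,\dots].\tag{14}$$

Call a chain *tame* if its entries are products made of $U_{z_1},\dots,U_{z_n}$, each occurring once in the chain, and of a bounded total number of other factors. These other factors may be $\partial$, $\Lambda$, and multiplications by $h_0$, $h_1$ or their derivatives. By (11) and Lemma 2, the kernel of a tame chain $Q$ of length $l$ satisfies
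$$|\partial_x^i\partial_y^{i'}\partial_\theta^jQ(x,y)|\le C\frac{t^{l-1}}{(l-1)!}(1+m(z))^j.\tag{15}$$
Here we use that the shifts in (11) change $m(z)$ by a bounded amount.

Apply (14) and the Leibniz rule twice. Then $\partial_\theta^2K_z$ becomes a sum of $O((n+1)^2)$ terms $\pm\partial_t^eQ$ with $e\in\{0,1,2\}$. Each $Q=[G_0,\dots,G_l]$ is tame, $n+1+e\le l\le n+3$, $G_0=1$, and $G_l$ is a multiplication.

Remove the first time derivative by (13) with $i=1$. Remove the second by (13) with the last index, using $\mathcal AS_r=S_r\mathcal A$. Every term now has the form
$$\pm\mathcal A^{e_1}Q'\mathcal A^{e_2}g,\qquad e_1,e_2\in\{0,1\},$$
where $Q'$ is tame of length between $n+1$ and $n+3$, and $g$ is a function bounded with all its derivatives.

The kernel of this term is $\pm g(y)\mathcal A_x^{e_1}(\mathcal A_y^*)^{e_2}Q'(x,y)$. The operators $\mathcal A$ and $\mathcal A^*$ involve only bounded shifts and have smooth coefficients. So we can apply $\partial_\theta^{k-2}$ and use (15) on a larger compact set. This gives (9). ∎

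## 4. Proof of Theorem 3

We treat both parts together. In case (a) put $k=j$ and $\ell=0$. In case (b) put $k=j+2$ and fix $\ell\in\mathbb Q\setminus\{0\}$. Let $\theta_t=\ell/t$. By (4) or (9), near $\theta=\theta_t$,
$$|\partial_\theta^kK_z|\le\frac{C^{n+1}}{n!}(1+m(z))^j.\tag{16}$$
We first show that a pair of cancelling jumps attains this order.

**Lemma 4.** *Fix $W$ and $d\in\mathbb R$, and let $R'=d-e^\ell R$. At $\theta=\theta_t$, locally uniformly in $(t,x,y)$,*
$$R^{-j}\partial_\theta^k\big(K_{(R,R')}+K_{(R',R)}\big)(x,y)\to c(t)\,\partial_y^jK_\varnothing(x,y-d),\qquad R\to\infty,$$
*where $c(t)$ is continuous and has no zeros.*

*Proof.* Let $H_R(\vartheta)$ be the value of $R^{k-j}(K_{(R,R')}+K_{(R',R)})$ at $\theta=\theta_t+\vartheta/R$. We need the limit of $H_R^{(k)}(0)$. By (4) or (9), the derivatives of $H_R$ of each order $\ge2$ are locally bounded uniformly in $R$. By interpolation, it suffices to find the locally uniform limit $H$ of $H_R$ and to compute $H^{(k)}(0)$. In the formulas for $H$, the kernel $K_\varnothing$ is taken at $\theta_t$.

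(a) Write $a_\theta=\theta b$ and $b_\pm=\lim b(\pm R)/R$. If the two jumps are a time $r$ apart, the terminal value of the solution converges in probability to $x+W_t+d+\vartheta b_\pm r$. The sign is that of the first jump. This also holds along convergent sequences of $(t,x,\vartheta)$ and of the jump times. By Lemma 2 the densities are bounded and equicontinuous, so they converge too. Thus
$$H(\vartheta)=\sum_\pm\int_0^t(t-r)\,K_\varnothing(x,y-d-\vartheta b_\pm r)\,dr.$$
In the cases considered, $b_+^j=b_-^j=1$. So $c(t)=2(-1)^jt^{j+2}/((j+1)(j+2))$.

(b) The equation is linear, and therefore
$$H_R(\vartheta)=\int_0^{Rt}\!\!\int_0^{Rt}K_\varnothing\big(x,\;y-Re^{\theta(t-s/R)}-R'e^{\theta s'/R}\big)\,ds\,ds'.$$
The second argument tends to $y-d-e^\ell t\vartheta+e^\ell\theta_t(s+s')$. Since $\theta_t\ne0$, its modulus is at least $(s+s')/C-C$ on the whole square. As $K_\varnothing$ decays rapidly, dominated convergence gives
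$$H(\vartheta)=\int_0^\infty r\,K_\varnothing(x,y-d-e^\ell t\vartheta+e^\ell\theta_tr)\,dr.$$
Integration by parts yields $H''(\vartheta)=(t/\theta_t)^2K_\varnothing(x,y-d-e^\ell t\vartheta)$. So $c(t)=(t/\theta_t)^2(-e^\ell t)^j$. ∎

Write $p[\Pi]$ for the density corresponding to $\Pi\in\mathcal M_F$.

**Lemma 5.** *Let $0<\gamma<1$, and let $\Pi_0\in\mathcal M_{(1-\gamma)F}$ have bounded support. For any $A>0$ and $d\in\mathbb R$ there are finitely supported measures $\Gamma_\nu$, $\nu\to\infty$, such that $\Pi_0+\Gamma_\nu\in\mathcal M_F$, $\|\Gamma_\nu\|\to0$, and at $\theta=\theta_t$*
$$\partial_\theta^kp[\Pi_0+\Gamma_\nu](x,y)\to\partial_\theta^kp[\Pi_0](x,y)+A\,c(t)\,\partial_y^jp[\Pi_0](x,y-d)\tag{17}$$
*locally uniformly in $(t,x,y)$ with $t\le t_1$, $t\ge t_0$, where $t_0,t_1$ are given in advance.*

*Proof.* Put $B_1=2e^{|\ell|}$, $B=B_0B_1^2$, $R_i=B^i$ and $R_i'=d-e^\ell R_i$. For large $i$ we have $R_i/B_1\le-R_i'\le B_1R_i$. For any $w_i\ge0$, Minkowski's inequality gives the Hardy-type bound
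$$\sum_iR_i^j\Big(\sum_{l\ge i}w_l\Big)^2\le(1-B^{-j/2})^{-2}\sum_iR_i^jw_i^2.\tag{18}$$

Let $f_i=\frac\gamma2(F(R_{i+1})-F(R_{i+2}))$. The assumption on $F$ means that $\sum R_i^jF(R_{i+1})^2=\infty$. So (18) gives $\sum R_i^jf_i^2=\infty$. We can therefore choose finitely many $w_i\in[0,f_i]$, with $i\ge\nu$, such that $\sum R_i^jw_i^2=A$. Put
$$\Gamma_\nu=\sum_iw_i(\delta_{R_i}+\delta_{R_i'}).$$
Then
$$\Gamma_\nu(|u|\ge r)\le\sum_{i:\,R_{i+1}\ge r}2f_i\le\gamma F(r).$$
Also $\|\Gamma_\nu\|\le\gamma F(R_{\nu+1})\to0$, and $\mathcal I_j(\Gamma_\nu)\le CA$ by (18).

Apply (7) with the jumps of $\Pi_0$ included in $W$, and with $\Gamma_\nu$ in place of $\Pi$. Then $K_\varnothing=p[\Pi_0]$. Differentiate $k$ times. By (16) and (8), the terms with $n=1$ and $n\ge3$ contribute $O((1+A)\|\Gamma_\nu\|)$.

Now let $n=2$. Pairs of atoms with the same sign, or with different indices $i$, fall under the special cases of Lemma 2. They contribute $O(\|\Gamma_\nu\|^2)$. What remains is
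$$\sum_iw_i^2\,\partial_\theta^k\big(K_{(R_i,R_i')}+K_{(R_i',R_i)}\big),$$
and Lemma 4 gives (17). ∎

*Proof of Theorem 3.* Let $\Delta_h^k$ denote the $k$-th forward difference in $\theta$ with step $h$. Take a compact set $\mathcal K\subset(0,\infty)\times\mathbb R^2$ and an integer $N$. Let $\mathcal F(\mathcal K,N)$ consist of those $\Pi\in\mathcal M_F$ for which there is $(t,x,y)\in\mathcal K$ such that
$$|\Delta_h^kp[\Pi]|\le Nh^k\quad\text{at }\theta=\theta_t,\quad\text{for all }h\in(0,1].$$
By (7) and Lemma 2, $p[\Pi]$ and $\partial_y^jp[\Pi]$ are jointly continuous in $(\Pi,t,x,y,\theta)$. In particular, $\mathcal F(\mathcal K,N)$ is closed.

Suppose it contains a non-empty open set $O$. A probability density is not a polynomial. So for a given $\Pi\in O$ and each point of $\mathcal K$, there is $d$ with $\partial_y^jp[\Pi](x,y-d)\ne0$ at $\theta=\theta_t$. After shrinking $O$, we can write $\mathcal K$ as a finite union of compact sets $\mathcal K_i$, on each of which one value $d_i$ serves for all $\Pi\in O$.

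One of the closed sets $\mathcal F(\mathcal K_i,N)$ contains a non-empty open set $O'\subset O$. Truncate an element of $O'$ and multiply it by $1-\gamma$ with $\gamma$ small. This gives $\Pi_0\in O'$ as in Lemma 5.

Take $d=d_i$, and take $A$ so large that the right side of (17) exceeds $N+1$ in modulus on $\mathcal K_i$. For large $\nu$, the measure $\Pi_0+\Gamma_\nu$ lies in $O'$. Its density is smooth in $\theta$, and $|\partial_\theta^kp|>N$ everywhere on $\mathcal K_i$. This contradicts $O'\subset\mathcal F(\mathcal K_i,N)$.

Thus every $\mathcal F(\mathcal K,N)$ is nowhere dense. If $p[\Pi]$ is $k$ times differentiable at $\theta_t$ for some $(t,x,y)$, then $\Pi$ belongs to one of these sets, with $\mathcal K$ taken from a countable exhaustion. There are countably many values of $\ell$, so Baire's theorem completes the proof. ∎

## 5. Proof of Theorem 4

Choose $\Pi(du)=\pi(u)du$, with $\pi$ smooth, even, and equal to $c|u|^{-1-\alpha}$ for large $|u|$. Put $\mathcal Nf=\pi*f$. Let $E_\beta$ be the space of smooth functions $f$ with $f^{(i)}(x)=O(\langle x\rangle^\beta)$ for every $i\ge0$. Let
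$$E_*=\{f\in E_{-1-\alpha}:\ f'\in E_{-2-\alpha}\}.$$

**Lemma 6.** *Under **A$_\infty$** the following holds, with bounds uniform in $r\le t_1$.*

*1. $S_r$ is bounded on $E_\beta$ and on $E_*$. If $f'\in E_\beta$ and $l\ge1$, then $\partial_\theta^lS_rf\in E_{\beta+l}$.*

*2. $\mathcal N$ is bounded on $E_*$, and on $E_\beta$ for $-1-\alpha\le\beta<\alpha$. Each seminorm of $\mathcal Nf$ is controlled by the weighted suprema of $f$ and $f'$ alone.*

*Proof.* Statement 1 follows from (10) and the chain rule. For $E_\beta$, statement 2 follows from
$$\int\langle v\rangle^\beta\langle x-v\rangle^{-1-\alpha}dv\le C\langle x\rangle^\beta.$$
For $f\in E_*$ and $|x|\ge1$, use a smooth cutoff at scale $|x|$ to write $f=f_1+f_2$. Here $f_1$ is supported in $\{|v|\le|x|/2\}$ and $f_2$ in $\{|v|\ge|x|/4\}$. Then $\|f_1\|_1\le C$ and $\|f_2'\|_\infty\le C|x|^{-2-\alpha}$. For $i\ge1$ we get
$$(\mathcal Nf)^{(i)}(x)=\pi^{(i)}*f_1(x)+\pi^{(i-1)}*f_2'(x)=O(|x|^{-2-\alpha}).\tag{19}$$
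This proves the lemma. ∎

*Proof of (a).* The term $n=0$ of (7) is smooth in $\theta$ by Lemma 2. For $n\ge1$, the $n$-th term of the sum equals
$$\int S_{r_0}\mathcal NS_{r_1}\cdots\mathcal NS_{r_{n-1}}\phi_{r_n}(x)\,dr,\qquad\phi_r(x)=\mathsf E[\pi(Y_r-x)\,\partial_yY_r].$$
Here $Y_r$ is the preimage of $y$ under the flow driven by $W$ over time $r$, so $\phi_r$ is the kernel of $\mathcal NS_r$. The variable $Y_r$ and its derivatives are bounded by powers of $W^*$. Hence $\phi_r$ and its $\theta$-derivatives are bounded in $E_*$, uniformly in $r\le t_1$.

Differentiate $k$ times by the Leibniz rule, and read each of the at most $(n+1)^k$ products from right to left. The function stays in $E_*$ until the first differentiated factor $S$. Once $l\ge1$ derivatives have fallen on factors $S$, it lies in $E_{l-2-\alpha}$. Since $-1-\alpha\le l-2-\alpha<\alpha$, Lemma 6 applies at every step and justifies differentiation under the integrals.

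The derivatives of the $n$-th term up to order $k$ are therefore continuous and bounded by $C^n/n!$. ∎

*Proof of (b).* **Step 1: reduction.** Let $\mathcal C$ be the Fréchet space of smooth functions that tend to zero at infinity with all their derivatives. The set $C_c^\infty$ is dense in it, and $\mathsf E_{x_0}^\theta f(X_t)$ is continuous in $b\in\mathcal C$. Suppose the assertion is false. By Baire's theorem, for all $b$ in a neighbourhood of some $b_0\in C_c^\infty$,
$$|\Delta_h^k\mathsf E_{x_0}^\theta f(X_t)|\le Ch^k\quad\text{at }\theta=0,\qquad0<h\le1.\tag{20}$$

Fix a non-zero $\chi\in C_c^\infty((1,2))$ and put
$$g(x)=\chi(x/R)\sin(x+\varphi),\qquad\varphi\in\{0,\pi/2\},\quad R\ge1.$$
These functions form a bounded set in $\mathcal C$. So for all small $\delta>0$, (20) holds for $b=b_0\pm\delta g$, uniformly in $R$.

Denote by $P^{\pm}$ and $P$ the semigroups of (1) for $b=b_0\pm\delta g$ and $b=b_0$. Duhamel's formula holds for them on $C_b^1$ with no moment assumption, because it is the expectation of the pathwise variation-of-constants formula. Applying it twice gives
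$$(P_t^++P_t^--2P_t)f=\delta^2\int_{r_0+r_1+r_2=t}P_{r_0}\,g\,\partial(P_{r_1}^++P_{r_1}^-)\,g\,\partial P_{r_2}f\;dr.\tag{21}$$
We put $\theta=\vartheta/R$ with $\vartheta$ fixed, let $R\to\infty$, and evaluate the three factors from right to left.

**Step 2: the jump back.** We claim that, locally uniformly in $v>0$,
$$R^{2+\alpha}(P_rf)'(Rv)\to-\omega(r)v^{-2-\alpha},\tag{22}$$
where $\omega(r)>0$ for $r>0$, and $\omega$ does not depend on $\vartheta$.

Consider a family $f_R$, bounded in $E_*$, that converges pointwise to $f_\infty\ge0$. Suppose that $R^{2+\alpha}f_R'(Rv)\to-\omega v^{-2-\alpha}$ locally uniformly in $v>0$.

For the solution started at $Rv$ we have $X_r/R\to v$ and $\partial_xX_r\to1$, because $b_0$ has compact support. By (10) and dominated convergence, $S_rf_R$ is again such a family, with the same $\omega$. By (19) with $i=1$ and dominated convergence, so is $\mathcal Nf_R$, with $\omega$ replaced by
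$$\lambda\omega+c(1+\alpha)\int f_\infty\,dx.$$

Start from $f_R=f$ and $\omega=0$, and use the expansion
$$P_rf=e^{-\lambda r}\sum_{n\ge0}\int_{s_0+\dots+s_n=r}S_{s_0}\mathcal N\cdots\mathcal NS_{s_n}f\,ds.$$
By Lemma 6, each $E_*$-seminorm of the $n$-th term is at most $C^{n+1}/n!$. This proves (22), and shows that $P_rf$ is bounded in $E_*$.

**Step 3: the time spent far away.** Put $\psi(v)=\chi(v)v^{-2-\alpha}$. By (22), uniformly in $x$,
$$R^{2+\alpha}g(x)(P_{r_2}f)'(x)=-\omega(r_2)\psi(x/R)\sin(x+\varphi)+o(1).$$
The left side and the main term are bounded in $C_b^2$. So the remainder also tends to zero in $C_b^1$.

Let $x=Rv$ with $1\le v\le2$. For $b=b_0\pm\delta g$, Gronwall's lemma gives almost surely
$$X_r=x+\vartheta vr+Z_r+O(\delta)+o(1),\qquad\partial_xX_r=1+O(\delta)+o(1),$$
uniformly in $v$. The constants in $O(\delta)$ are non-random and independent of $R$.

By symmetry, $\mathsf Ee^{iZ_r}=e^{-r\Psi}$ with $\Psi$ real. Moreover,
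$$\sum_\varphi\sin(x+\varphi)\cos(x+\varphi+s)=-\sin s.$$
Therefore
$$
\begin{aligned}
R^{2+\alpha}&\sum_\varphi\big[g\,\partial(P_{r_1}^++P_{r_1}^-)\,g\,\partial P_{r_2}f\big](Rv)\\
&=2\omega(r_2)e^{-r_1\Psi}\chi(v)\psi(v)\sin(\vartheta vr_1)+\big(O(\delta)+o(1)\big)\mathbf 1_{[1,2]}(v).
\end{aligned}\tag{23}
$$
The term $o(1)$ is uniform in $v$, and is bounded uniformly in $r_1,r_2$.

**Step 4: the jump out.** A regularly varying tail of the Lévy measure gives $\mathsf P(Z_r>u)\sim r\mu((u,\infty))$ as $u\to\infty$; see [10, XVII.4]. By Lévy's inequality, $\mathsf P(\sup_{s\le t}|Z_s|>u)=O(u^{-\alpha})$.

For $b=b_0$ and initial value $x_0$ we have $|X_r-Z_r|\le C(1+\sup_{s\le t}|Z_s|/R)$. Hence $\mathsf P(|X_r-Z_r|>\sqrt R)=o(R^{-\alpha})$. It follows that $R^\alpha\mathsf P(X_r\ge R)\le C$ for $r\le t$, and that for $H\in C_c((0,\infty))$
$$R^\alpha\,\mathsf EH(X_r/R)\to cr\int H(v)v^{-1-\alpha}dv.\tag{24}$$

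**Step 5: conclusion.** The function $\mathrm{Im}(e^{is}-1)^k$ is analytic and not identically zero. Choose $\vartheta_0>0$ so that it has no zeros for $0<s\le2t\vartheta_0$. Use (21), (23) and (24) with $\vartheta=0,\vartheta_0,\dots,k\vartheta_0$. At $\theta=0$ we obtain
$$R^{2+2\alpha}\sum_\varphi\Delta_{\vartheta_0/R}^k(P_t^++P_t^--2P_t)f(x_0)=\delta^2\big(C_*+O(\delta)+o(1)\big),\tag{25}$$
where
$$C_*=2c\int_{r_0+r_1+r_2=t}r_0e^{-r_1\Psi}\omega(r_2)\int_1^2\frac{\chi(v)^2}{v^{3+2\alpha}}\,\mathrm{Im}\big(e^{i\vartheta_0vr_1}-1\big)^k\,dv\,dr.$$
The integrand has constant sign, so $C_*\ne0$.

By (20), the left side of (25) is $O(R^{2+2\alpha-k})$, which tends to zero. For small fixed $\delta$ this is a contradiction. ∎

## References

1. D. O. Ivanenko, Second derivative of the log-likelihood in the model given by a Lévy driven SDE's, arXiv:1410.2880.
2. D. O. Ivanenko, A. M. Kulik, Malliavin calculus approach to statistical inference for Lévy driven SDE's, arXiv:1301.5141.
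3. D. O. Ivanenko, A. M. Kulik, LAN property for discretely observed solutions to Lévy driven SDE's, arXiv:1308.3089.
4. A. Takeuchi, Sensitivity analysis for jump type stochastic differential equations with parameters, preprint, Osaka City University, 2009.
5. A. Kulik, S. Peszat, E. Priola, Gradient formula for transition semigroup corresponding to stochastic equation driven by a system of independent Lévy processes, arXiv:2006.09133.
6. X. Zhang, Densities for SDEs driven by degenerate α-stable processes, *Ann. Probab.* 42 (2014), 1885–1910.
7. N. Fournier, Smoothness of the law of some one-dimensional jumping S.D.E.s with non-constant rate of jump, *Electron. J. Probab.* 13 (2008), 135–156.
8. I. Nourdin, T. Simon, On the absolute continuity of Lévy processes with drift, *Ann. Probab.* 34 (2006), 1035–1051.
9. F.-Y. Wang, Gradient estimate for Ornstein–Uhlenbeck jump processes, arXiv:1005.5023.
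10. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
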